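# A ONE-STEP PROOF OF DIVERSITY COLLAPSE IN GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Assessing Diversity Collapse in Reasoning*, which states that GRPO concentrates each problem's probability mass on one correct reasoning trace. The proof rests on a single application of Jensen's inequality to the odds against the most likely correct trace. It treats the exact stochastic update, for every learning rate and every group size $G\ge2$. If training stops at a target accuracy, we recover the original probability bound and show that the collapse probability tends to one as the initial accuracies become polarized. If training never stops, collapse is almost sure from every initialization.

## 1 INTRODUCTION

Language models often solve a reasoning problem by drawing several rollouts and letting a verifier choose one. The extra attempts help only if the rollouts differ, so it matters whether finetuning preserves their diversity. Anonymous (2025), henceforth the source paper, studies this question for GRPO (Shao et al., 2024) in a bandit model with several equally rewarded traces. Its main result (Theorem 4.1, formally Theorem D.8) is that one trace takes over. The argument passes through seven preliminary results and uses a differential equation, a diffusion approximation and Brownian hitting times. Dang et al. (2025) later treated unlimited training with a sufficiently small learning rate.

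In this paper, we derive both the stopped and the unlimited statement from one inequality about a single update (Lemma B.2). We make no approximation and compute no drift or variance of the logits. Nor do we split training into phases or analyze how ties between traces are broken. Besides Jensen's inequality, we use only the textbook properties of nonnegative supermartingales.

## 2 Diversity Collapse Towards the Leading Trace

**The odds against the leader** Call the most likely correct trace the *leader*, and let $R$ be the total probability of the other correct traces divided by that of the leader. All $n$ correct rollouts in a group equal the leader with probability at least $e^{-nR}$. When they do, the update replaces $R$ by $e^{-h}R$, where $h$ is the size of the step. Now consider $e^{-\lambda R}$. Requiring this event loses at most $nR$ in the exponent, and the update gains $\lambda(1-e^{-h})R$. Both terms are linear in $R$, so one large $\lambda$ makes the gain exceed the loss for every $R$. We may therefore discard all other outcomes of the update.

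**Theorem 2.1 (Diversity Collapse under GRPO (Informal)).** *Train $M$ problems, each with $K$ correct traces, by GRPO with group size $G$ and learning rate $\eta$. If training never stops, each policy converges almost surely to a single correct trace. Suppose instead that it stops at a target accuracy, and that the initial accuracies are* $\mathrm{Beta}(a,b)$ *with $a,b\le\tau\ll1$. As in the source paper, count problems of near-perfect initial accuracy as collapsed. Then*

$$\Pr(\text{all problems collapse})\ \ge\ 1-M\left(1-\exp\left(-\frac{Gd^2}{\eta^2\tau}\right)\right), \tag{1}$$

*where $d$ depends only on $K$ and the collapse threshold. This probability is also $1-O(M\tau\ln(1/\tau))$.*

The source theorem asserts both (1) and that collapse has high probability for small $\tau$. The right side of (1) tends to $1-M$ as $\tau\to0$, so the second assertion needs its own estimate, which the last sentence of Theorem 2.1 supplies. Appendix B contains the formal statement and the complete proof.

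## 3 Conclusion

Diversity collapse in the bandit model can be proved by looking only at groups whose correct rollouts all agree with the current leader. The argument applies to every learning rate and needs no symmetry among the correct traces. The constant in our $O(M\tau\ln(1/\tau))$ estimate is large, and we have not tried to optimize it. Like the source theorem, the result trains each problem separately and does not address shared parameters.

## A Literature Review

We discuss (1) earlier analyses of collapse in reinforcement learning and (2) the probabilistic ideas on which our proof draws.

### A.1 Collapse in Reinforcement Learning

The closest result is Theorem C.1 of Dang et al. (2025), which gives almost-sure asymptotic collapse for sufficiently small $\eta$. Their proof first shows that the bad arm vanishes. It then establishes a general collapse lemma for "self-enforcing" stochastic updates, and verifies that property once the bad arm has probability below $1/2$. Their theorem also covers REINFORCE, which we do not treat, but it does not bound the probability of collapse at a stopping time.

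Lochab et al. (2026) explain collapse through the positive drift of the log-ratio between two correct solutions. Sinha et al. (2026) and d'Aliberti et al. (2026) study deterministic mean dynamics, in which exact ties persist. He et al. (2026) study interference between prompts that have one correct answer each. The form of the update in Lemma B.1, and the device of counting only groups with unequal rewards, appear in their work.

### A.2 Reinforced Urns and Exponential Potentials

The correct traces behave like the colors of an exponentially reinforced urn. Monopoly in such urns is classically proved by Rubin's exponential embedding (Davis, 1990). Launay (2012) and Qin (2023) allow several draws at once. The idea that a leading color wins every later draw with probability bounded below comes from this literature and is explicit in Launay's work. Exponential test functions are also an old tool for bounding absorption probabilities in learning models (Norman, 1968).

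Our contribution is to combine these two ideas in one inequality. It allows the number and weight of the draws to be random and state dependent, and it yields a rate that is uniform in the initial accuracy. No result from these papers is used below.

## B RL THEORY

**Overview.** We write out the update, prove the one-step inequality, and apply it to one problem. Averaging over the initial accuracy then gives the main theorem. We use the following standard fact: a nonnegative supermartingale $(X_t)$ converges almost surely to a finite limit, and $\mathbb E X_T\le \mathbb E X_0$ for every almost surely finite stopping time $T$.

### B.1 SETTING AND NOTATION

The model is that of the source paper. A problem has good arms $1,\dots,K$ with reward $1$ and a bad arm $K+1$ with reward $0$, where $K\ge2$. The policy is $p=\operatorname{softmax}(\theta)$ with $\theta\in\mathbb R^{K+1}$, and its accuracy is $\alpha=1-p_{K+1}$. Fix $G\ge2$ and $\eta>0$. Each step draws $I_1,\dots,I_G$ independently from $p$ and sets

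$$\theta_i\leftarrow\theta_i+\frac\eta G\sum_{g=1}^G\tilde r_g\big(\mathbf 1\{I_g=i\}-p_i\big).$$

Here $\tilde r_g=(r_g-\mu)/\sigma$, where $r_g$ is the reward of $I_g$, $\mu=\frac1G\sum_g r_g$ and $\sigma^2=\frac1G\sum_g(r_g-\mu)^2$. If $\sigma=0$, then $\tilde r_g=0$.

Fix a collapse threshold $\Delta\in(1/K,1)$ and a stopping threshold $\beta\in[0,1-\Delta)$. Training stops at $T=\inf\{t\ge0:1-\alpha_t<\beta\}$, so $\beta=0$ means that it never stops. For $\beta>0$, the collapse event is

$$\mathcal C=\Big\{\max_{i\le K}p_i(T)\ge\Delta\Big\}.$$

The *leader* is the good arm of largest probability, with ties broken by index. Put

$$R=\frac{\alpha}{\max_{i\le K}p_i}-1\in[0,K-1],\qquad z=\ln\frac{\alpha}{1-\alpha}.$$

A group with $n$ good and $m=G-n$ bad samples is *mixed* if $n,m\ge1$. An *upset* is a mixed group containing a good arm other than the leader. Let $N_t$ count the mixed groups in the first $t$ steps. A prime denotes the value of a quantity after one step.

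### B.2 BAD ARM DYNAMICS

**Lemma B.1 (Exact Update).** *A group that is not mixed leaves $\theta$ unchanged. For a mixed group, let $h=\eta\sqrt{nm}/G\in[\eta/G,\eta/2]$. Then $h\le z'-z\le2h$, and $R'=e^{-h}R$ unless the group is an upset. If training is continued forever, then $N_t\to\infty$ and $\alpha_t\to1$ almost surely.*

*Proof.* The advantages vanish unless the group is mixed. In a mixed group they equal $\sqrt{m/n}$ on good samples and $-\sqrt{n/m}$ on bad samples. They sum to zero, so the terms containing $p_i$ cancel. If good arm $i$ is drawn $n_i$ times, this leaves

$$\theta_i'=\theta_i+h\,n_i/n\quad(i\le K),\qquad \theta'_{K+1}=\theta_{K+1}-h.$$

The bounds on $z'-z$ follow from $z=\ln\sum_{i\le K}e^{\theta_i}-\theta_{K+1}$. Without an upset, the leader's logit gains $h$ and the other good logits stay fixed, so $R'=e^{-h}R$.

Between mixed groups the policy is constant and has a positive chance of producing a mixed group. Each wait is therefore almost surely finite. Hence $N_t\to\infty$ and $z_t\ge z_0+\eta N_t/G\to\infty$. □

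### B.3 GOOD ARM DYNAMICS

Set

$$w=\max\{1,G\beta/2\},\qquad \lambda=\frac{(2+\eta)G^2}{2\eta w}\ge1,\qquad \kappa=\frac{e^{-\lambda K}}{\lambda}.$$

**Lemma B.2 (One-Step Inequality).** *From any policy with $1-\alpha\ge\beta$,*

$$\mathbb E\big[e^{-\lambda R'}\mathbf 1\{\text{no upset}\}\ \big|\ \text{mixed}\big]\ \ge\ (1+R)\,e^{-\lambda R}.$$

*Proof.* Write $\mathbb E_*$ for expectation given that the group is mixed. Given $n$, all good samples equal the leader with probability $(1+R)^{-n}\ge e^{-nR}$. By Lemma B.1 and Jensen's inequality, the left side is at least

$$\mathbb E_*\exp\big(-nR-\lambda e^{-h}R\big)\ \ge\ e^{-\lambda R}\exp\Big(R\;\mathbb E_*\big[\lambda(1-e^{-h})-n\big]\Big).$$

It remains to check that the last expectation is at least $1$. Since $\sqrt{nm}\le G/2$, we have $2\eta\,nm/G^2\le h\le\eta/2$, and so

$$\lambda(1-e^{-h})\ge\frac{\lambda h}{1+h}\ge\frac{2nm}{w}.$$

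Also $\mathbb E_*[nm]\ge w\,\mathbb E_*[n]$. For $w=1$ this holds because $m\ge1$. For $w=G\beta/2$ it holds because $nm$ vanishes outside mixed groups and

$$\mathbb E[nm]=G(G-1)\alpha(1-\alpha)\ge wG\alpha\ge w\,\mathbb E\big[n\mathbf 1\{\text{mixed}\}\big].$$

Thus $\mathbb E_*[\lambda(1-e^{-h})-n]\ge\mathbb E_*[n]\ge1$. □

### B.4 LOWER BOUNDS ON GOOD ARM COLLAPSE

For $\beta>0$, put

$$\varepsilon=\frac{1-\beta}{\Delta}-1\in(0,K),\qquad u=\ln\frac{1-\beta}{\beta}-z_0.$$

Thus $u$ is the distance that $z$ must cover before training stops.

**Theorem B.3 (Collapse on One Problem).** *Fix any initial logits.*

1. *If $\beta=0$, then almost surely $p_i(t)\to1$ for some good arm $i$.*
2. *If $\beta>0$, then $\Pr(\mathcal C^c)\le e^{-\kappa u/\eta}/(1-e^{-\lambda\varepsilon})$.*
3. *If $\beta>0$ and $u\ge2\ln(K/\varepsilon)$, then $\Pr(\mathcal C)\ge e^{-\lambda K}$.*

*Proof.* Let $V=1-e^{-\lambda R}$. Since $V\le\lambda R$ and $R\le K$, Lemma B.2 gives, at every step before $T$,

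$$\mathbb E[V'\mid\text{mixed}]\le V-Re^{-\lambda R}\le(1-\kappa)V\le e^{-\kappa}V.$$

Other groups change nothing. Hence $X_t=e^{\kappa N_t}V_t$, stopped at $T$, is a nonnegative supermartingale with $X_0\le1$.

**(1)** Almost surely $X_t$ converges and $N_t\to\infty$, so $R_t\to0$. Therefore $\max_{i\le K}p_i(t)=\alpha_t/(1+R_t)\to1$. The leader's logit gap over the other good arms tends to infinity while the increments are bounded, so the leader eventually stops changing.

**(2)** By Lemma B.1, $T$ is almost surely finite and $u\le z_T-z_0\le\eta N_T$. Since $\alpha_T>1-\beta$, the inequality $R_T\le\varepsilon$ implies $\mathcal C$. Outside $\mathcal C$ we thus have $X_T\ge e^{\kappa u/\eta}(1-e^{-\lambda\varepsilon})$. Now use $\mathbb EX_T\le1$.

**(3)** Let $Q_t$ be the event that the first $t$ steps contain no upset. By Lemma B.2, the process $1-e^{-\lambda R_t}\mathbf 1_{Q_t}$, stopped at $T$, is also a nonnegative supermartingale. So $\Pr(Q_T)\ge e^{-\lambda R_0}\ge e^{-\lambda K}$. By Lemma B.1, the step sizes $h$ up to time $T$ sum to at least $u/2$. On $Q_T$ this gives $R_T\le Ke^{-u/2}\le\varepsilon$, so $\mathcal C$ occurs. □

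### B.5 BETA DENSITY BOUND

**Lemma B.4 (Flat Log-Odds).** *If* $\alpha_0\sim\mathrm{Beta}(a,b)$ *with $0<a,b\le\tau\le1$, then $z_0$ has density at most $\tau$.*

*Proof.* The density at $\ln\frac{x}{1-x}$ is $x^a(1-x)^b/B(a,b)$. Since $b\le1$, we have $B(a,b)\ge\int_0^1x^{a-1}dx=1/a$. □

### B.6 MAIN THEOREM

Train $M$ problems separately, each with any initial split of its accuracy among the good arms. Fix $c>0$ and let $d=\ln\frac{(K-1)\Delta}{1-\Delta}>0$. The statement of Theorem D.8 in the source paper counts a problem with $\alpha_0\ge1-c\tau$ as already collapsed. Accordingly, for $\beta>0$, let $\mathcal C_j$ be the event that problem $j$ satisfies $\mathcal C$ or starts with $\alpha_0\ge1-c\tau$.

**Theorem B.5 (Collapse on Every Problem).** *If $\beta=0$, then for every initialization, almost surely all $M$ policies converge to point masses on good arms.*

*If $\beta>0$, there is $\tau_0>0$ with the following property. Whenever the initial accuracies have law* $\mathrm{Beta}(a,b)$ *with $a,b\le\tau\le\tau_0$,*

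$$\Pr(\mathcal C_j)\ge\exp\left(-\frac{Gd^2}{\eta^2\tau}\right),\qquad \Pr\Big(\bigcap_{j=1}^M\mathcal C_j\Big)\ge1-M\left(1-\exp\left(-\frac{Gd^2}{\eta^2\tau}\right)\right). \tag{2}$$

*The first bound also holds given any initial policy with $\alpha_0\le c\tau$. Moreover,*

$$\Pr\Big(\bigcap_{j=1}^M\mathcal C_j\Big)\ge1-M\tau\left(2\ln\frac1{c\tau}+\frac{\eta}{\kappa(1-e^{-\lambda\varepsilon})}\right), \tag{3}$$

*which tends to $1$ as $\tau\to0$. The threshold $\tau_0$ depends only on $K,\Delta,\beta,c$ and an upper bound on $\eta$.*

Inequality (2) is the bound of the source paper with its constant $\widetilde C_1$ equal to $1$.

*Proof.* The case $\beta=0$ is Theorem B.3(1). For $\beta>0$, choose $\tau_0<\min\{1,1/(2c)\}$ so that, for all $\tau\le\tau_0$, the condition $\alpha_0\le c\tau$ forces $u\ge2\ln(K/\varepsilon)>0$, and

$$2\tau\ln\frac1{c\tau}\le\frac12,\qquad \tau\le\frac{\beta d^2}{2K\eta(2+\eta)}.$$

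The middle range $c\tau<\alpha_0<1-c\tau$ requires $|z_0|\le\ln\frac1{c\tau}$. By Lemma B.4, it has probability at most $2\tau\ln\frac1{c\tau}\le\frac12$. Above this range, $\mathcal C_j$ holds by definition. Below it, $\mathcal C_j$ has conditional probability at least $e^{-\lambda K}$ by Theorem B.3(3). Since $1\le\lambda\le(2+\eta)G/(\eta\beta)$,

$$\Pr(\mathcal C_j)\ge\tfrac12e^{-\lambda K}\ge e^{-2\lambda K}\ge\exp\left(-\frac{Gd^2}{\eta^2\tau}\right).$$

The same chain proves the conditional bound. Next, $u$ has density at most $\tau$, so Theorem B.3(2) gives

$$\Pr(\mathcal C_j^c)\le2\tau\ln\frac1{c\tau}+\tau\int_0^\infty\frac{e^{-\kappa u/\eta}}{1-e^{-\lambda\varepsilon}}\,du=2\tau\ln\frac1{c\tau}+\frac{\tau\eta}{\kappa(1-e^{-\lambda\varepsilon})}.$$

A union bound over the $M$ problems yields (2) and (3). □

**Remark B.6 (The high-accuracy convention).** The source paper's convention cannot be dropped when $\beta>0$. Give the good arms equal initial logits, take $a=\tau$, and let $b\to0$. With probability tending to one, $T=0$ and $\max_{i\le K}p_i\le1/K<\Delta$. The case $\beta=0$ does not use the convention.

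**Remark B.7 (The two thresholds).** The source paper regards $\beta$ as small, which we have made explicit as $\beta<1-\Delta$. Some such condition is necessary. If $\beta>1-\Delta$ and $\eta$ is small, Lemma B.1 shows that a low-accuracy problem stops while its total accuracy is still below $\Delta$. One may instead measure collapse among the correct traces alone, as $\max_{i\le K}p_i/\alpha\ge\Delta$. The same proof, with $\varepsilon=1/\Delta-1$, then covers every $\beta\in[0,1)$.
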